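# Directed polymers as random-matrix replica theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vidal and Kanzieper asked whether the integrable replicas of random matrix theory correspond to the Bethe-ansatz replicas of directed polymers. We establish such a correspondence for Gaudin's deformation of the circular unitary ensemble. In a microscopic limit, the normalised partition function of $n$ retarded and $m$ advanced fermionic replicas is the Laplace transform of the log-gamma polymer on an $n\times m$ lattice. A deformation of the orthogonal group gives the half-space polymer. For conjugate pairs of spectral parameters, the unitary identity extends to real replica numbers of either sign with total greater than one, and to the continuum polymer. A regularised replica limit of the polymer returns Gaudin's level statistics. As an application, non-integer replicas give the lower-tail large deviations of the homogeneous square log-gamma polymer, with a variational rate function and an upper bound valid at every lattice size. The Gaussian orthogonal ensemble itself is not covered.

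***Introduction.***—In random matrix theory one replicates the characteristic polynomial, evaluates its moments by a zero-dimensional $\sigma$ model, and sends the number of replicas to zero. Early versions of this procedure missed the oscillatory level correlations [2]. These were traced to saddle points that break replica symmetry [3], and later obtained exactly from Painlevé and Toda equations [4]. Vidal and Kanzieper [1] extended the exact treatment to real symmetric matrices through the Pfaff–KP hierarchy.

For a directed polymer one replicates the partition function $Z$. Its moments are sums over the bound states, or strings, of an attractive Bose gas [5,6]. They grow too fast to determine the law of $Z$. For the log-gamma polymer [7], only finitely many exist [8].

Reference [1] ends by asking for a formal correspondence between the two methods. Several links between the subjects are known. At zero temperature, averages over classical groups are distribution functions of last-passage times [9]. At positive temperature, polymer Laplace transforms are Fredholm determinants [10–12], which can be read as statistics of the *edge* of a free-fermion spectrum [12–14]. These results do not identify a positive-temperature polymer with the replica partition function of a bulk spectrum.

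Here we make that identification in Gaudin's ensemble [15]. The algebraic tools are known: Hall–Littlewood orthogonality [17] and Borodin's matching of Hall–Littlewood and Schur measures [18]. Related torus integrals appear in Ref. [19]. What we add is the correspondence, its continuation to real replica numbers, its replica limit, and a resulting comparison principle for polymers.

***Polymers from replicas.***—Put $q=e^{-\epsilon}\in(0,1)$ and $(x)_k=\prod_{j=0}^{k-1}(1-xq^j)$. Gaudin's ensemble consists of $N\times N$ unitary matrices $U$ with eigenvalue density proportional to
$$
\prod_{j<k}\frac{|w_j-w_k|^2}{|w_j-qw_k|^2}. \tag{1}
$$
It interpolates between circular unitary ($q=0$) and Poisson ($q=1$) statistics. It is also the law of $U$ in the Moshe–Neuberger–Shapiro model [16], whose weight is $\exp(-\mathrm{Tr}H^2-g\,\mathrm{Tr}[H,U][H,U]^*)$, at $g=q/(1-q)^2$.

Its orthogonal version has odd size $N=2M+1$ and eigenvalues $\pm(1,w_1,\bar w_1,\dots,w_M,\bar w_M)$. The overall sign is fair, and the density is proportional to
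$$
\prod_j\frac{|1-w_j|^2}{|1-qw_j|^2|1-qw_j^2|^2}\prod_{j<k}\frac{|w_j-w_k|^2|1-w_jw_k|^2}{|w_j-qw_k|^2|1-qw_jw_k|^2}. \tag{2}
$$
At $q=0$ this is Haar measure on $O(N)$. In either ensemble, $\langle X\rangle_N$ is the average and $\langle X\rangle_\infty$ is its limit at fixed $q$. The latter is an explicit factor, computed in steps (i) and (ii) below.

A weight of parameter $\theta>0$ is the reciprocal of a Gamma$(\theta)$ variable. The log-gamma partition function $Z(a;b)$ sums, over up-right paths from $(1,1)$ to $(n,m)$, the product of independent site weights of parameters $a_i+b_j$. In the half-space version $Z^{\rm hs}(a)$, paths run from $(1,1)$ to $(n,n)$ within $i\ge j$. The parameters are $a_i+a_j$ for $i>j$ and $a_0+a_i$ for $i=j$.

We first state the correspondence, then draw its consequences, and prove Theorems 1–3 last.

**Theorem 1.** *Let $n,m\ge1$ be integers, let $a_i,b_j,u>0$, and let $\epsilon\to0$.*

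*(a) In the ensemble (1), if $q^N/\epsilon^{n+m}\to u$, then*
$$
\frac{\langle X\rangle_N}{\langle X\rangle_\infty}\to\mathbb E\,e^{-uZ(a;b)},\qquad X=\prod_{i=1}^n\det(1-q^{a_i}U)\prod_{j=1}^m\det(1-q^{b_j}U^*).
$$

*(b) In the ensemble (2), if $q^N/\epsilon^{2n}\to u$, then*
$$
\frac{\langle X\rangle_N}{\langle X\rangle_\infty}\to\mathbb E\,e^{-uZ^{\rm hs}(a)},\qquad X=\prod_{i=0}^n\det(1-q^{a_i}U).
$$

To leave the integers, call a finite list $\mathfrak n$ of pairs $(n_l,a_l)$ with $n_l\in\mathbb R$ and $\mathrm{Re}\,a_l>0$ a *replica list*. Negative $n_l$ are bosonic. Set
$$
\nu=2\sum_l n_l,\qquad f_{\mathfrak n}(x)=\prod_l|a_l-ix|^{2n_l},\qquad \Gamma_{\mathfrak n}=\prod_{l,l'}|\Gamma(a_l+\bar a_{l'})|^{n_ln_{l'}}.
$$
For $t\ge0$, using the principal branch of $\log\Gamma$, define
$$
S(z)=e^{tz^3/6}\prod_l\left[\frac{\Gamma(a_l-z)}{\Gamma(\bar a_l+z)}\right]^{n_l}. \tag{3}
$$
Since $|S(ix)|=1$ for real $x$, multiplying the transform $\int g(s)e^{ixs}ds$ by $S(ix)$ defines a unitary operator $\mathsf S$ on $L^2(\mathbb R,ds)$. Put
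$$
\chi=\mathbf 1_{s<0},\qquad K=\mathsf S\chi\mathsf S^*,\qquad \sigma(s)=\frac{ue^s}{1+ue^s},\qquad c_\epsilon=(1-q)^\nu e^{-t/\epsilon^2}.
$$

**Theorem 2.** *Suppose that $t>0$, or that $t=0$ and $\nu>1$. Then $K$ defines a determinantal process $\{s_j\}$. With independent standard exponentials $\mathsf e_j$, the sum $Z_{\mathfrak n,t}=\sum_j\mathsf e_je^{s_j}$ is almost surely finite. In the ensemble (1), let*
$$
X=e^{-t(1-q)\epsilon^{-3}\mathrm{Re\,Tr}\,U}\prod_l|\det(1-q^{a_l}U)|^{2n_l}.
$$
*If $\epsilon\to0$ and $q^N/c_\epsilon\to u>0$, then*
$$
\frac{\langle X\rangle_N}{\langle X\rangle_\infty}\to\mathbb E\,e^{-uZ_{\mathfrak n,t}}=\det(1-\sqrt\sigma K\sqrt\sigma). \tag{4}
$$

Write $Z_{\mathfrak n}=Z_{\mathfrak n,0}$. For positive integers $n_l$ and real $a_l$, Theorem 1 shows that $Z_{\mathfrak n}$ has the law of $Z(a;a)$, with $a_l$ repeated $n_l$ times. In general, $Z_{\mathfrak n}$ continues that law to lattices of non-integer size.

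For the empty list, the $s_j$ are $(t/2)^{1/3}$ times the Airy points. The determinant in (4) is then known [10,14] to equal $\mathbb E\exp(-ue^{t/24}\mathcal Z(t,0))$. Here $\mathcal Z$ is the continuum polymer, solving $\partial_t\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot W$ with delta initial data. The representation by exponentials follows Ref. [14].

The proof also shows that $\mathsf S$ is convolution with a function $\mathcal A$, and that
$$
\mathrm{Tr}\sqrt\sigma K\sqrt\sigma=\int|\mathcal A(s)|^2\log(1+ue^s)\,ds,\qquad
\mathcal A(s)=\int\frac{dx}{2\pi}S(\gamma+ix)e^{-(\gamma+ix)s}. \tag{5}
$$
The second formula holds whenever $0<\gamma<\min\mathrm{Re}\,a_l$ and $S(\gamma+i\,\cdot)\in L^2$.

We next send the number of replicas to zero. Gaudin's bulk process $\Xi_u$ has density $(2\pi)^{-1}\log(1+1/u)$ and is determinantal with kernel
$$
\frac1{2\pi}\int_0^\infty\frac{e^{ip(x-y)}}{1+ue^p}\,dp. \tag{6}
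$$
We reach it by keeping one spectator pair $(1,R)$ as a regulator.

**Theorem 3.** *If $\sum n_l=\sum n_la_l=0$, then for every $u>0$,*
$$
\mathbb E\prod_{x\in\Xi_u}f_{\mathfrak n}(x)=\Gamma_{\mathfrak n}\lim_{R\to\infty}\frac{\mathbb E\exp(-uR^2Z_{\mathfrak n\cup(1,R)})}{\mathbb E\exp(-uR^2Z_{(1,R)})}. \tag{7}
$$

Multiplying all $n_l$ by $n$ and differentiating at $n=0$ gives every moment of $\sum_x\log f_{\mathfrak n}(x)$. Second differences in $a$ recover $\mathrm{Re}\sum_x(a-ix)^{-2}$, which determines the configuration. Thus (7) determines the whole level statistics.

***Bethe ansatz and replica symmetry breaking.***—Under the hypotheses of Theorem 2, for integers $1\le k<2\min\mathrm{Re}\,a_l$,
$$
\frac{\mathbb EZ_{\mathfrak n,t}^k}{k!}=\sum_{p\ge1}\frac1{p!}\sum_{\substack{m_1+\dots+m_p=k\\ m_j\ge1}}\int\prod_{j=1}^p\frac{dx_j}{2\pi}\Big|S\Big(\frac{m_j}2+ix_j\Big)\Big|^2\det\left[\frac1{\frac{m_j+m_{j'}}2+i(x_j-x_{j'})}\right], \tag{8}
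$$
where
$$
\Big|S\Big(\frac m2+ix\Big)\Big|^2=e^{t(m^3/24-mx^2/2)}\prod_l\prod_{j=0}^{m-1}\Big|a_l-\frac m2+j-ix\Big|^{-2n_l}.
$$
This is the string expansion of Refs. [5,8], now at real $n_l$.

To prove it, average over the $\mathsf e_j$ and use the determinantal correlation functions. Each cycle of a determinant gives a trace of a product of operators $\chi\mathsf S^*e^{ms}\mathsf S\chi$. By (5), such an operator has kernel
$$
\int\frac{dx}{2\pi}\Big|S\Big(\frac m2+ix\Big)\Big|^2e^{(m/2-ix)s+(m/2+ix)s'},\qquad s,s'<0.
$$
Integration over the $s$ variables gives (8).

The Bethe moments do determine the lattice polymer, once they are summed over the saddle points of the $\sigma$ model. Expanding over paths shows that $\mathbb EZ(a;b)^k$ equals a rational function $M_k(a;b)$ when all $a_i+b_j>k$. Put $x=(a_1,\dots,a_n,-b_1,\dots,-b_m)$. For an $n$-element subset $I\subset\{1,\dots,n+m\}$, let $a^I=(x_i)_{i\in I}$ and $b^I=(-x_j)_{j\notin I}$. Write $|a|=\sum a_i$.

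**Proposition 4.** *Let $m\ge n$ and $a_i,b_j,u>0$, with $x_i-x_j\notin\mathbb Z$ for $i\ne j$. Then, with convergent series,*
$$
\prod_{i,j}\Gamma(a_i+b_j)\;\mathbb Ee^{-uZ(a;b)}=\sum_Iu^{|a|-|a^I|}\prod_{i,j}\Gamma(a_i^I+b_j^I)\sum_{k\ge0}\frac{(-u)^k}{k!}M_k(a^I;b^I). \tag{9}
$$

*Proof.* By Ref. [20], the left side equals
$$
\frac{u^{|a|}}{n!}\int\prod_{i\ne j}\frac1{\Gamma(z_i-z_j)}\prod_{i=1}^n\left[u^{-z_i}\prod_{j=1}^{n+m}\Gamma(z_i-x_j)\frac{dz_i}{2\pi i}\right],
$$
over vertical lines to the right of all poles. By the reflection formula, the first product is a finite sum of products of factors $z_j^pe^{i\pi rz_j}$ with $|r|\le n-1$. Each resulting one-dimensional integral is a convergent Meijer integral, equal to the sum of its residues on the left.

Terms that take two poles from the same sequence $x_j-\mathbb N$ vanish. By symmetry in $x$, the result is $\sum_Iu^{|a|-|a^I|}\sum_kC_k(a^I;b^I)u^k$. Here $C_0(a;b)=\prod\Gamma(a_i+b_j)$, and $C_k/C_0$ is rational.

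If all $a_i+b_j>k$, every term with $I\ne\{1,\dots,n\}$ is $o(u^k)$ as $u\to0$. Taylor's formula then gives $C_k/C_0=(-1)^kM_k/k!$. This identity of rational functions holds for all parameters. ∎

Residue sums of this type are familiar from mirror symmetry [21]. Their meaning here appears on replacing $a,b$ by $\delta a,\delta b$ and setting $u=e^{-1/\delta}$. After multiplication by $\delta^{nm}$, the $k=0$ terms of (9) tend, as $\delta\to0$, to
$$
\sum_I\frac{e^{|a^I|-|a|}}{\prod_{i,j}(a_i^I+b_j^I)}.
$$
This is the exact saddle-point sum of the $\sigma$ model on $U(n+m)/U(n)\times U(m)$ [3]. The Bethe series is therefore the expansion in $e^{-1/\delta}$ attached to the replica-symmetric saddle. The other saddles supply exactly what that series misses.

***Lower tail from non-integer replicas.***—The matrix average has order properties that are hidden in the polymer. Fix $u>0$, put $\alpha=\sum n_l\mathrm{Re}\,a_l$, and define
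$$
\mathcal G(\mathfrak n)=u^{-\alpha}\,\Gamma_{\mathfrak n}\,\mathbb Ee^{-uZ_{\mathfrak n}}.
$$

**Lemma 5 (comparison).** *Among replica lists with the same $\nu>1$, the inequality $f_{\mathfrak n}\le f_{\mathfrak n'}$ on $\mathbb R$ implies $\mathcal G(\mathfrak n)\le\mathcal G(\mathfrak n')$. Moreover, $\log\mathcal G$ is convex in the $n_l$ at fixed $\nu$.*

*Proof.* Write $w_j=e^{i\epsilon x_j}$ and $f^\epsilon_{\mathfrak n}(x)=\prod_l|2\sinh(\epsilon(a_l-ix)/2)|^{2n_l}$. At $t=0$ we have $\prod_jf^\epsilon_{\mathfrak n}(x_j)=q^{-N\alpha}X$. Step (i) gives $\langle X\rangle_\infty=\prod_{l,l'}|(q^{a_l+\bar a_{l'}})_\infty|^{-n_ln_{l'}}$. Since $\Gamma_q(z)=(1-q)^{1-z}(q)_\infty/(q^z)_\infty$ tends to $\Gamma(z)$, Theorem 2 yields
$$
\mathcal G(\mathfrak n)=\lim_{\epsilon\to0}\,[(1-q)(q)_\infty]^{\nu^2/4}\Big\langle\prod_jf^\epsilon_{\mathfrak n}(x_j)\Big\rangle_N.
$$
The prefactor and $N$ depend on the list only through $\nu$. Convexity follows from Hölder's inequality. Monotonicity follows from Euler's product for $\sinh$, which for equal $\nu$ gives
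$$
\frac{f^\epsilon_{\mathfrak n'}(x)}{f^\epsilon_{\mathfrak n}(x)}=\lim_{M\to\infty}\prod_{|k|\le M}\frac{f_{\mathfrak n'}}{f_{\mathfrak n}}\Big(x+\frac{2\pi k}\epsilon\Big).\qquad∎ \tag{10}
$$

Let $Z_n$ be the $n\times n$ polymer with all $a_i=b_j=a>0$. Put $\psi=\Gamma'/\Gamma$, $\xi_0=-2\psi(a)$ and $B=-\psi''(a)$. It is known that $n^{-1}\log Z_n\to\xi_0$ [7]. Let $\Lambda$ be the Fourier multiplier $|s|/(1-e^{-|s|})$, and set
$$
\rho_\xi(x)=\frac{\xi+2\mathrm{Re}\,\psi(a+ix)}{2\pi},\qquad D(\phi)=\frac1{4\pi}\int\phi\,\Lambda\phi\,dx,
$$
$$
J_\xi(\phi)=\int\rho_\xi\phi\,dx+D(\phi),\qquad \mathcal I(\xi)=-\inf\{J_\xi(\phi):0\le\phi\in C_c^\infty(\mathbb R)\}. \tag{11}
$$

**Theorem 6.** *For all $a>0$, $\xi\in\mathbb R$ and $n\ge1$,*
$$
\mathbb P(\log Z_n\le n\xi)\le e^{1-n^2\mathcal I(\xi)},\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\log\mathbb P(\log Z_n\le n\xi)}{n^2}=-\mathcal I(\xi).
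$$
*The function $\mathcal I$ is finite, convex, and positive exactly for $\xi<\xi_0$. For all $y>0$ and $n\ge1$,*
$$
\mathbb P\big(\log Z_n\le n\xi_0-(Bn)^{1/3}y\big)\le\exp\left(1-\frac{y^3}{12\,[1+\sqrt{2y}\,(Bn)^{-1/3}]}\right). \tag{12}
$$

Lower-tail rates are known for the continuum polymer and for $q$-deformed polynuclear growth [22]. For the log-gamma polymer, Claeys and Mauersberger [23] conjectured an explicit rate, which we have not compared with (11). We know of no earlier proof of the limit in Theorem 6. The constant $1/12$ in (12) is that of the Tracy–Widom tail.

*Proof.* The multiplier of $\Lambda$ lies between $\max(1,|s|)$ and $1+|s|$. Also,
$$
\mathrm{Re}\,\psi(a+ix)-\psi(a)=\sum_{k\ge0}\frac{x^2}{(a+k)((a+k)^2+x^2)}\in[0,Bx^2/2].
$$
This function is Lipschitz and grows like $\log|x|$. Hence the negative part of $\rho_\xi$ lies in $L^2$, and it is nonzero exactly when $\xi<\xi_0$. This proves finiteness and the positivity criterion. As a supremum of affine functions, $\mathcal I$ is convex, hence continuous.

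*Replica potentials.* Let $\mathcal R$ be the real span of the translates of the probability densities
$$
k_h(x)=\frac1{2\pi h}\log\frac{x^2+4h^2}{x^2+h^2},\qquad h>0.
$$
Every real $\phi\in C_c^\infty$ can be approximated by elements of $\mathcal R$, simultaneously in $H^2$ and in $L^1(\log(2+|x|)dx)$. Indeed, use Riemann sums for $\phi*k_h$ with $h$ small. The approximants are nonnegative if $\phi$ is.

An element of $\mathcal R$ has the form $\phi=2\sum c_l\log|a_l-ix|$ with $\sum c_l=0$. Frullani's integral gives
$$
\frac1{2\pi}\int\phi(x)e^{-ixs}dx=-\frac1s\sum c_le^{-a_ls},\qquad s>0.
$$
Combine this with Malmsten's formula
$$
\log\Gamma(z)=\int_0^\infty\Big[(z-1)e^{-s}+\frac{e^{-zs}-e^{-s}}{1-e^{-s}}\Big]\frac{ds}s
$$
and its derivative. One obtains
$$
\int\phi\,\frac{dx}{2\pi}=\sum c_l\mathrm{Re}\,a_l,\qquad \int\phi(x)\psi(a+ix)\frac{dx}{2\pi}=\sum c_l\log\Gamma(a+a_l),
$$
$$
\Lambda\phi=2\sum c_l\mathrm{Re}\,\psi(a_l-ix),\qquad D(\phi)=\sum c_lc_{l'}\log|\Gamma(a_l+\bar a_{l'})|.
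$$
Take $u=e^{-n\xi}$ and the list consisting of $(n,a)$ and the pairs $(nc_l,a_l)$. Its weight is $(a^2+x^2)^ne^{n\phi}$, and $\nu=2n$. Call its Laplace transform $F_n(\phi)$. The formulas above give
$$
\log\mathcal G=\text{const}+n^2J_\xi(\phi)+\log F_n(\phi), \tag{13}
$$
with a constant independent of $\phi$.

*Upper bound.* For $0\le\phi\in\mathcal R$, Lemma 5 and $F_n\le1$ give $F_n(0)\le e^{n^2J_\xi(\phi)}$. By approximation, $F_n(0)\le e^{-n^2\mathcal I(\xi)}$. Finally, $\mathbb P(uZ_n\le1)\le eF_n(0)$.

*A dual potential.* Fix $\xi'<\xi$ and a minimising sequence $\phi_j$ in (11) for $\xi'$. By the parallelogram law, it converges in $H^{1/2}$ to some $\phi^*$. Compare $\phi_j$ with $\tau\phi_j$ and with $\phi_j+\tau\eta$, where $\tau\ge0$ and $0\le\eta\in C_c^\infty$. In the limit this gives
$$
D(\phi^*)=\mathcal I(\xi'),\qquad 2\pi\rho_{\xi'}+\Lambda\phi^*\ge0
$$
in the sense of distributions. Mollify $\phi^*$, and then approximate it in $H^2$ by $\phi\in\mathcal R$. The function $\rho_{\xi'}$ is Lipschitz, and $\Lambda:H^2\to L^\infty$ is bounded. With $\delta=(\xi-\xi')/2$, we can therefore arrange that
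$$
2\pi\rho_\xi+\Lambda\phi\ge\delta,\qquad D(\phi)\le\mathcal I(\xi')+\delta.
$$

*Lower bound.* For this $\phi$, the function (3) is $S_1^n$, with $S_1$ independent of $n$. The quantity $\log|S_1(\gamma+ix)|-\xi\gamma$ vanishes at $\gamma=0$. Its derivative there is $-2\pi\rho_\xi-\Lambda\phi\le-\delta$, and its second derivative is bounded uniformly in $x$ for small $\gamma$. Together with Stirling's formula, this gives, for some small $\gamma\in(0,1/2)$,
$$
e^{-\xi\gamma}|S_1(\gamma+ix)|\le\min\{e^{-\delta\gamma/2},\,C(1+|x|)^{-2\gamma}\}.
$$
By (5) and $\log(1+y)\le y^{2\gamma}/(2\gamma)$, for large $n$,
$$
1-F_n(\phi)\le\mathrm{Tr}\sqrt\sigma K\sqrt\sigma\le\frac1{4\pi\gamma}\int|e^{-\xi\gamma}S_1(\gamma+ix)|^{2n}dx\longrightarrow0.
$$
The function $g_n(\tau)=J_\xi(\tau\phi)+n^{-2}\log F_n(\tau\phi)$ is convex by Lemma 5 and (13). For $\eta>0$, it follows that
$$
g_n(0)\ge g_n(1)-\frac{g_n(1+\eta)-g_n(1)}\eta\ge-(1+\eta)D(\phi)+o(1).
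$$
Letting $\eta\downarrow0$ and $\xi'\uparrow\xi$ gives $\liminf n^{-2}\log F_n(0)\ge-\mathcal I(\xi)$. For $\xi''>\xi$,
$$
\mathbb P(\log Z_n\le n\xi'')\ge F_n(0)-\exp(-e^{n(\xi''-\xi)}).
$$
Letting $\xi\uparrow\xi''$ after $n\to\infty$ proves the lower bound.

*Explicit bound.* Let $\Delta=\xi_0-\xi>0$, $R=\sqrt{2\Delta/B}$ and $\phi=\frac B3(R^2-x^2)_+^{3/2}$. This function is admissible in (11) by mollification. On $[-R,R]$, the multiplier $|s|$ maps $\phi$ to $\Delta-Bx^2$. With $D_0=\Delta^3/(12B)$, direct integration gives
$$
\int\rho_\xi\phi\le-2D_0,\qquad D(\phi)\le D_0+\frac{\|\phi\|_2^2}{4\pi}=D_0\Big(1+\frac{256R}{105\pi}\Big)\le D_0(1+R).
$$
Optimising over multiples of $\phi$ gives $\mathcal I(\xi)\ge D_0/(1+R)$, which is (12). ∎

***Derivation of the correspondence.***—Theorems 1–3 are proved in five steps.

*(i) The average at fixed $N$.*—Let $P_\lambda$ and $Q_\lambda=b_\lambda P_\lambda$ be the Hall–Littlewood functions with parameter $q$. Here $b_\lambda=\prod_{i\ge1}(q)_{m_i}$, where $m_i$ is the multiplicity of $i$ in $\lambda$. Write $\ell$ for the length of $\lambda$. In the ensemble (1) they are orthogonal [17]:
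$$
\langle P_\lambda\overline{P_\mu}\rangle_N=\delta_{\lambda\mu}\frac{\Theta_N(\ell)}{b_\lambda},\qquad\Theta_N(\ell)=\frac{(q^{N+1-\ell})_\infty}{(q^{N+1})_\infty}\in[0,1].
$$
For an exponentially decaying sequence $r$, put $A_r(w)=\exp(-\sum_k(1-q^k)r_kw^k/k)$. The Cauchy identity reads $\det A_r(U)=\sum_\lambda P_\lambda(U)Q_\lambda[-r]$, where $[-r]$ specialises the power sums as $p_k\mapsto-r_k$. For $X=\det A_r(U)\det A_{r'}(U^*)$, we obtain
$$
\frac{\langle X\rangle_N}{\langle X\rangle_\infty}=\mathbb E\,\Theta_N(\ell),\qquad\langle X\rangle_\infty=\exp\sum_k\frac{(1-q^k)r_kr_k'}k. \tag{14}
$$
The partition has law proportional to $P_\lambda[-r]Q_\lambda[-r']$. These weights are nonnegative in all cases used below.

Suppose that $c_\epsilon=o(\epsilon)$ and $q^N/c_\epsilon\to u$. Since $((1-q)y)_\infty\to e^{-y}$ locally uniformly and $0\le\Theta_N\le1$,
$$
Z_\epsilon:=\frac{c_\epsilon q^{-\ell}}{1-q}\Rightarrow Z\quad\text{implies}\quad\mathbb E\,\Theta_N(\ell)\to\mathbb Ee^{-uZ}. \tag{15}
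$$

*(ii) Integer replicas.*—Let $x_i=q^{a_i}$ and $y_j=q^{b_j}$. The dual Cauchy identity is
$$
\prod_{i=1}^n\det(1-x_iU)=\sum_\lambda(-1)^{|\lambda|}P_\lambda(U)W_{\lambda'}(x),
$$
where $W_\mu$ is the $q$-Whittaker polynomial. Thus $\mu=\lambda'$ has the $q$-Whittaker law, proportional to $W_\mu(x)W_\mu(y)/b_{\mu'}$, and $\ell=\mu_1$. Under that law, $(1-q)^{n+m-1}q^{-\mu_1}\Rightarrow Z(a;b)$ [20,24]. Equation (15) proves Theorem 1(a).

In the ensemble (2), let $o(\lambda)$ count the odd parts of $\lambda$. Venkateswaran's integrals for the two components of the orthogonal group [25], averaged together, state that
$$
\langle P_\lambda(U)\det(1-x_0U)\rangle_N=(-x_0)^{o(\lambda)}\Theta_N(\ell)/b_\lambda.
$$
Hence the first identity in (14) holds with weights $x_0^{o(\mu')}W_\mu(x_1,\dots,x_n)/b_{\mu'}$. These define the half-space $q$-Whittaker law, with total mass $\langle X\rangle_\infty=\prod_{0\le i<j\le n}(x_ix_j)_\infty^{-1}$. Under it, $(1-q)^{2n-1}q^{-\mu_1}\Rightarrow Z^{\rm hs}(a)$ [26]. This proves Theorem 1(b).

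*(iii) A determinant at fixed $q$.*—For the observable of Theorem 2, $r'=\bar r$ and
$$
r_k=\frac{\sum_ln_lq^{ka_l}}{1-q^k}+\delta_{k1}\frac t{2\epsilon^3}.
$$
The weights $|Q_\lambda[-r]|^2/b_\lambda$ are nonnegative for all real $n_l$.

We repeat Borodin's argument [18] in this generality. Macdonald's operator in $M$ variables is
$$
\mathcal D_p=\sum_{I\subset\{1,\dots,M\}}\zeta^{|I|}q^{|I|(|I|-1)/2}\prod_{i\in I,\,j\notin I}\frac{qy_i-y_j}{y_i-y_j}\prod_{i\in I}(y_i\mapsto py_i).
$$
It has eigenvalue $\prod_i(1+\zeta p^{\lambda_i}q^{M-i})$ on $P_\lambda$ when $p=0$, and on the Schur function $s_\lambda$ when $p=q$ [17].

Let $G(y)=\exp(-\sum\bar r_ky^k/k)$. Because $A_{\bar r}(0)/A_{\bar r}(y)=G(qy)/G(y)$,
$$
\frac{\mathcal D_0\prod A_{\bar r}(y_i)}{\prod A_{\bar r}(y_i)}=\frac{\mathcal D_q\prod G(y_i)}{\prod G(y_i)}.
$$
Expand the numerators by the two Cauchy identities, set $\zeta=vq^{1-M}$ with $v>0$, and divide by the eigenvalue of the empty partition. The coefficients no longer depend on $M$. We thus have an identity of symmetric series, which can be specialised at $[-r]$. The series converge because their weights are nonnegative and the eigenvalue ratios lie in $[0,1]$.

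The sets $\{\lambda_i-i\}$ and $\{j-1-\lambda'_j\}$ partition $\mathbb Z$. Transposing the Schur partition therefore gives
$$
\mathbb E\prod_{i=0}^{\ell-1}\frac1{1+vq^{-i}}=(-vq)_\infty\,\mathbb E\prod_{j\ge1}\frac1{1+vq^{j-\mu_j}}, \tag{16}
$$
where $\mu$ has law proportional to $|s_\mu[r]|^2$. By Okounkov's theorem [27], $\{\mu_j-j\}$ is determinantal with kernel
$$
K_\epsilon(k,k')=\sum_{j\ge1}\hat S_{k+j}\overline{\hat S_{k'+j}},\qquad\sum_k\hat S_kw^k=\exp\sum_{k\ge1}\frac{r_kw^k-\bar r_kw^{-k}}k. \tag{17}
$$

*(iv) The microscopic limit.*—Put $v=uc_\epsilon$ and $s_k=\epsilon k+\log c_\epsilon$. Equations (16) and (17) say that
$$
\mathbb E\frac1{(-(1-q)quZ_\epsilon)_\infty}=\det(1-H_\epsilon H_\epsilon^*),\qquad H_\epsilon(k,j)=\sqrt{\sigma(s_k)}\,\hat S_{k+j}. \tag{18}
$$
Substitute $w=e^{\epsilon z}$ in (17). Up to a constant phase,
$$
\frac{\hat S_k}\epsilon=\int_{-i\pi/\epsilon}^{i\pi/\epsilon}S_\epsilon(z)e^{-s_kz}\frac{dz}{2\pi i},\qquad S_\epsilon(z)=e^{t\epsilon^{-3}(\sinh\epsilon z-\epsilon z)}\prod_l\left[\frac{\Gamma_q(a_l-z)}{\Gamma_q(\bar a_l+z)}\right]^{n_l}.
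$$
Away from the horizontal cuts, $S_\epsilon\to S$ locally uniformly.

Fix $Y>1+2\max|\mathrm{Im}\,a_l|$ and $0<\gamma<\min(1/2,\mathrm{Re}\,a_l)$. The integrand is periodic, so we may move the contour to $\mathrm{Re}\,z=1/2$, with a rectangular detour to $\mathrm{Re}\,z=\gamma$ for $|\mathrm{Im}\,z|\le Y$.

On the outer part, $z=1/2+iy$ and $|\Gamma_q(\bar a_l+z)|=|\Gamma_q(a_l-z+1)|$. Hence, uniformly in $\epsilon$,
$$
|S_\epsilon(z)|^2\le Ce^{-cty^2}\prod_l\left|\frac{1-q}{1-q^{a_l-z}}\right|^{2n_l}\le C'e^{-cty^2}|y|^{-\nu},\qquad Y\le|y|\le\pi/\epsilon.
$$
This bound is integrable under our hypotheses, so $S_\epsilon\to S$ in $L^2$ on the outer part.

Regard $\hat S_k/\epsilon$ as a step function $\mathcal A_\epsilon$ on the intervals $[s_k,s_{k+1})$. The outer contribution to $e^{s/2}\mathcal A_\epsilon(s)$ converges in $L^2(ds)$. This is clear for a smooth compactly supported integrand, and Parseval's identity extends it to $L^2$.

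The contribution of the detour converges locally uniformly. It is bounded by $Ce^{-\gamma s}$ for $s\ge0$ and by $Ce^{-s/2}/(1+|s|)$ for $s\le0$. Consequently,
$$
\mathcal A_\epsilon\to\mathcal A\quad\text{in }L^2(\log(1+ue^s)\,ds),
$$
where $\mathcal A$ is the same contour integral with $S$ in place of $S_\epsilon$.

Testing against $C_c^\infty$ and shifting the contour shows that $\mathsf S$ is convolution with $\mathcal A$. The shift is permitted because $S$ is polynomially bounded in the intervening region. The same argument gives the second formula in (5).

The kernel $H(s,r)=\sqrt{\sigma(s)}\mathcal A(s+r)$, $r>0$, satisfies $HH^*=\sqrt\sigma K\sqrt\sigma$. Its squared Hilbert–Schmidt norm is the first integral in (5), which is finite. So the projection $K$ is locally trace class, and $\mathbb E\sum\sigma(s_j)<\infty$. It follows that $Z_{\mathfrak n,t}<\infty$ almost surely, and
$$
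\mathbb Ee^{-uZ_{\mathfrak n,t}}=\mathbb E\prod_j(1-\sigma(s_j))=\det(1-HH^*).
$$

Embed $H_\epsilon$ as a step kernel on squares of side $\epsilon$. At $(s,r)$ it equals $(1+O(\epsilon))\sqrt{\sigma(s)}$ times either $\mathcal A_\epsilon(s+r)$ or $\mathcal A_\epsilon(s+r+\epsilon)$. Thus $H_\epsilon\to H$ in Hilbert–Schmidt norm, and the determinants in (18) converge.

Finally, $1/(-(1-q)qy)_\infty\to e^{-y}$ uniformly on $y\ge0$. Hence $Z_\epsilon\Rightarrow Z_{\mathfrak n,t}$, and (15) proves Theorem 2.

*(v) The replica limit.*—Now let $t=0$ and $\sum n_l=\sum n_la_l=0$. Choose $N$ at random with probabilities
$$
\pi_N=\frac{u^{-N}q^{N(N-1)/2}}{(q)_N\,(-1/u)_\infty}.
$$
By Cauchy's determinant, (1) is proportional to $\det[(1-qw_j\bar w_k)^{-1}]$. The mixture is therefore determinantal with kernel $\sum_{k\ge0}(w\bar w')^k/(1+uq^{-k})$.

Euler's identity gives $\sum_N\pi_N\Theta_N(\ell)=\prod_{i=0}^{\ell-1}(1+uq^{-i})^{-1}$. Combining (14), (16) and (17), we find
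$$
\sum_N\pi_N\Big\langle\prod_jf^\epsilon_{\mathfrak n}(x_j)\Big\rangle_N=\langle X\rangle_\infty\det\big(1-\varrho(K_\epsilon-\chi)\big),\qquad\varrho=\frac\sigma{1-\sigma\chi}, \tag{19}
$$
with $\varrho$ and $\chi$ sampled at $\epsilon k$. Here we used $\det(1-\sigma\chi)=1/(-uq)_\infty$ on the lattice.

In the $x$ variables, the kernel of the mixture is a uniformly bounded Riemann sum for (6). Since $\log f_{\mathfrak n}=O(x^{-2})$, Eq. (10) gives $|f^\epsilon_{\mathfrak n}-1|\le C/(1+x^2)$ for $|x|\le\pi/\epsilon$. By Hadamard's bound, the Fredholm series on the left of (19) converges to the left side of (7). Also, $\langle X\rangle_\infty\to\Gamma_{\mathfrak n}$.

The exponent in (17) has Fourier coefficients $\epsilon h(\epsilon k)$, where
$$
h(s)=\frac{\sum n_le^{-a_ls}}{s(1-e^{-s})}\quad(s>0),\qquad h(-s)=-\overline{h(s)},\qquad h(0)=0.
$$
The two neutrality conditions make $h$ bounded, and it decays exponentially. Expanding the exponential bounds $(\hat S_k-\delta_{k0})/\epsilon$ by $Ce^{-c|\epsilon k|}$. As $\epsilon k\to s\ne0$, this quantity converges to $\Phi=\sum_{j\ge1}h^{*j}/j!$. By Malmsten's formula, $\mathsf S-1$ is convolution with $\Phi$.

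Now $K-\chi=[\mathsf S,\chi]\mathsf S^*$, and likewise on the lattice. The rescaled kernels of $K_\epsilon-\chi$ therefore converge almost everywhere, also along the diagonal, under a common bound $Ce^{-c'(|s|+|s'|)}$. By Stirling's series, $S(ix)$ is smooth on $\mathbb R\cup\{\infty\}$. The Hankel operators making up $[\mathsf S,\chi]$ are thus trace class. Hadamard's bound, applied to the right side of (19), now gives
$$
\mathbb E\prod_{x\in\Xi_u}f_{\mathfrak n}(x)=\Gamma_{\mathfrak n}\det\big(1-\varrho(K-\chi)\big). \tag{20}
$$

It remains to insert the spectator. Let $\mathsf S_R$ have multiplier $S_R(z)=R^{2z}\Gamma(R-z)/\Gamma(R+z)$. The factor $R^{2z}$ multiplies the polymer variable by $R^2$. Put $T_R=\sqrt\sigma\,\mathsf S_R\chi\mathsf S_R^*\sqrt\sigma$. By Theorem 2, the ratio in (7) equals
$$
\det\Big(1-(1-T_R)^{-1}\sqrt\sigma\,\mathsf S_R(K-\chi)\mathsf S_R^*\sqrt\sigma\Big). \tag{21}
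$$

For $R\ge1$, we have $|S_R(1/2+ix)|=R/|R-1/2-ix|\le2$. By Plancherel's theorem, every unit vector $g$ in the range of $\mathsf S_R\chi$ satisfies $\int e^s|g|^2\le4$. Since $\sigma$ is concave in $e^s$, Jensen's inequality gives $\|T_R\|\le4u/(1+4u)<1$.

As $R\to\infty$, both $\mathsf S_R$ and $\mathsf S_R^*$ tend strongly to $1$. Hence $(1-T_R)^{-1}\to(1-\sigma\chi)^{-1}$ strongly. Because $K-\chi$ is trace class, (21) converges to the determinant in (20). This proves Theorem 3. ∎

***Conclusions.***—For Gaudin's ensemble, the correspondence asked for in Ref. [1] takes the following form.

| Random matrices | Directed polymer |
|---|---|
| Retarded and advanced fermionic replicas | Rows and columns of the lattice |
| Spectral parameters | Parameters of the disorder |
| Rescaled $q^N$ | Laplace variable $u$ |
| Replica-symmetric saddle | Bethe-ansatz moment series |
| Symmetry-breaking saddles | Non-integer powers of $u$ |
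| Orthogonal group in place of unitary group | Half-space geometry |

Information passes in both directions. The continued polymer determines the level statistics, and positivity of the matrix average determines the polymer's lower tail.

The half-space statement is proved only for integer replicas, and Theorem 6 only for the homogeneous square lattice. The real symmetric model of Ref. [1] lies outside both ensembles (1) and (2). Normalised by its leading saddle-point term, its one-flavour fermionic partition function is $1-2/x+(1+2/x)e^{-x}$, with $x=-2\pi i\omega$. The algebraic correction rules out a last-passage time with finitely many exponential weights, so any polymer partner of that model must be of a different kind.
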